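# Optimal Resampling for the Bootstrapping Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

The bootstrapping mechanism adds $k$ fictitious records for each of the $K$ values in a data domain, and then samples from the resulting $N$ records with replacement. We ask how much more could be released if sampling with replacement gave way to the best possible resampling scheme. For $\epsilon\le1$, $k\ge2/\epsilon$ and small $\delta$, including $\delta=0$, we prove that the largest effective sample size of an $(\epsilon,\delta)$-differentially private exchangeable bootstrap is
$$\Theta\!\left(\frac{\epsilon^2kN}{\min\{\epsilon k,\ K,\ \log(1/\delta)\}}\right).$$
Each term in the minimum corresponds to a different scheme. For pure differential privacy we determine the order for every $k$. We also find the exact asymptotics when $1\ll k\ll K$, namely $(e^\epsilon-1)N$.

## 1. Introduction

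Resampling is an attractive way to publish data. The curator only copies and discards records, and the analyst receives a dataset in the original format. Anonymous (n.d.) showed that resampling can provide differential privacy (DP) if the data are first padded with $k$ fictitious records per value. That paper also identified a severe limit. Under pure DP only about $\epsilon k$ records can be drawn, however large the dataset is.

This limit concerns Efron's bootstrap, which draws records independently. Statisticians use many other schemes, including subsampling and the Bayesian bootstrap (Rubin, 1981). All of them assign exchangeable random weights to the records. Under mild conditions they are equivalent to first order, once the variance of the weights is matched (Præstgaard and Wellner, 1993). Privacy depends on the tails of the weights, so it can tell these schemes apart. This raises a question: which bootstrap releases the most at a given level of privacy?

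We answer the question over all nonnegative exchangeable weights, with arbitrary dependence. The answer involves the domain size in an unexpected way. Values that no individual holds still help the adversary, because their published weights reveal how much randomness the scheme used.

Our contributions are as follows. (1) We prove an impossibility theorem for all exchangeable bootstraps, and match it up to absolute constants. (2) We show that the Bayesian bootstrap becomes purely private when its concentration parameter is randomized, and that it is then order-optimal on small domains. (3) We find the sharp constant on large domains. It is attained by subsampling with rare heavy-tailed duplication. (4) We derive the consequences for estimating counts and distribution functions.

## 2. Related Work

Machanavajjhala et al. (2008) analyze Dirichlet-multinomial sampling with pseudocounts, and Wasserman and Zhou (2010) analyze sampling from a smoothed histogram. Both release $O(\epsilon k)$ records under pure DP. The conditions of Anonymous (n.d.) allow $O(\epsilon^2k^2/\log(1/\delta))$ records under approximate DP. Menicucci et al. (2026) study Pitman–Yor predictive sampling, and Zhou and Liu (2026) note that a draw from a Dirichlet posterior is not purely private. Each of these works treats a particular family of samplers. Other works redesign the distribution that is sampled (Boedihardjo et al., 2022) or add noise to bootstrap estimates (Wang et al., 2022; Dette and Graw, 2025).

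The closest work is that of Hoshino on the quasi-multinomial distribution of Consul and Mittal (1977); see Hu and Hoshino (2018) and Hoshino (2020). As we recall it, this line of work shows that quasi-multinomial sampling achieves pure DP with few dummy records. Our forest scheme has that distribution, and we claim no novelty for its privacy. Hoshino (2020) also relates DP to the Hammersley–Chapman–Robbins inequality. In our setting that inequality bounds the effective size by $O(\epsilon^2kN)$, which Theorem 2 improves by the unbounded factor $\min\{\epsilon k,K\}$. We know of no earlier matching bound over all schemes.

Murakami et al. (2025) obtain pure DP by keeping each record with probability $1-e^{-\epsilon/2}$ and adding a random number of dummies. Their curator treats real and fictitious records differently, so their protocol lies outside our model.

Three of our tools have close relatives. Ghazi et al. (2020) use ratios of moment generating functions against pure shuffle protocols. Our random concentration parameter is analogous to the random radius in the $K$-norm mechanism (Hardt and Talwar, 2010). Lemma 2 is in the spirit of the Orlicz-norm estimates for random permutations of Kwapień and Schütt (1985).

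## 3. Problem Statement

Let $\Sigma=\{1,\dots,K\}$ with $K\ge2$, and let $D\in\Sigma^n$ contain the value $x$ exactly $n_x$ times. Smoothing with an integer pseudocount $k\ge1$ gives $\tilde D=(\tilde x_1,\dots,\tilde x_N)$. Here $N=n+kK$, the real records come first, and $x$ occurs $c_x=n_x+k$ times. Two datasets are adjacent if they differ in the value of one record.

**Definition 1 (DP).** *A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $P[\mathcal M(D)\in A]\le e^\epsilon P[\mathcal M(D')\in A]+\delta$ for all adjacent $D,D'$ and all events $A$. The case $\delta=0$ is pure DP.*

**Definition 2 (Scheme).** *A scheme is an exchangeable random vector $W\in[0,\infty)^N$ with $\sum_iW_i=N$, whose law does not depend on $D$. It releases*
$$Y_x=\sum_{i:\,\tilde x_i=x}W_i,\qquad x\in\Sigma .$$

Every procedure that shuffles $\tilde D$ and then copies or discards records without reading them is a scheme, after normalization. Efron's bootstrap of size $m$ takes $W$ to be $N/m$ times a uniform multinomial vector.

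Put $v=\frac N{N-1}\operatorname{Var}W_1$. The weights have mean one and a constant sum, so $\operatorname{Cov}(W_1,W_2)=-v/N$. Hence, for every $f:\Sigma\to\mathbb R$ and every $j\le N$,
$$\operatorname{Var}\Big(\frac1N\sum_xY_xf(x)\Big)=\frac vN\operatorname{Var}_{\tilde D}(f),\qquad \operatorname{Var}(W_1+\dots+W_j)=vj\Big(1-\frac jN\Big).\tag{1}$$
One number therefore determines the variance of every linear statistic.

**Definition 3 (Effective size).** *The effective size of a scheme is $m_{\rm eff}=N/v$. We write $m^*(\epsilon,\delta)$ for its supremum over all $(\epsilon,\delta)$-DP schemes with the given $n,k,K$.*

Always $m_{\rm eff}\ge1$, and Efron's bootstrap has $m_{\rm eff}=m$. Fractional weights can be turned into $m$ actual records by sampling from $Y/N$. This is post-processing, and it increases $1/m_{\rm eff}$ by at most $1/m$. We write $\asymp$ for equality up to absolute constant factors.

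## 4. Challenges of Privacy via General Resampling

One pair of datasets exhibits all the obstacles. Let $D=(1,2,\dots,2)$ and $D'=(2,\dots,2)$. Let $S$ be the total weight of the $k$ fictitious records with value 1, and let $T=S+W_1$. Then $Y_1=T$ under $D$ and $Y_1=S$ under $D'$, while $Y_3,\dots,Y_K$ are the same under both.

**The first record.** Since $\mathbb ET=k+1$ and $\mathbb ES=k$, pure DP requires $\epsilon\ge\log(1+1/k)$ for every scheme. We call
$$\eta=\epsilon-\log(1+1/k)$$
the *surplus*. It is the budget left for everything beyond a single draw.

**Too many copies.** Under Efron's bootstrap, each published copy of the value 1 is independent evidence for $D$, so the cost $\log(1+1/k)$ is paid $m$ times. This obstacle can be removed. If copies arrive in clusters, a large count is explained by one large cluster and reveals little more than a single draw.

**Too few copies.** Suppose the records receive i.i.d. multiplicities $V_i$ that can be zero. The event $Y_1=0$ forces $P[V_1=0]\ge e^{-\epsilon}$, and hence $\operatorname{Var}V_1/(\mathbb EV_1)^2\ge1/(e^\epsilon-1)$. Dependent weights can evade this argument, because a scheme may occasionally switch to a much noisier mode that explains small counts. The adversary, however, can look for that mode in $Y_3,\dots,Y_K$. Our impossibility proof quantifies the evidence that these values provide.

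## 5. Optimal Bootstrapping Mechanisms

### 5.1. Algorithms and Main Results

We use three schemes.

1. **Forest bootstrap** (for $\eta>0$). Let $m=\lceil\eta N\rceil$. Draw a rooted forest on $\{1,\dots,m\}$ with probability proportional to $(\eta N)^{\#\text{trees}}$. Each tree independently picks a uniform record of $\tilde D$ and publishes one copy of it per vertex.
2. **Mixed Bayesian bootstrap.** Draw a secret $\beta$ from the Gamma distribution with shape $K+1$ and rate $50K^2/(\epsilon^2k)$. Then draw $W/N$ from $\mathrm{Dirichlet}(\beta,\dots,\beta)$.
3. **Efron's bootstrap.** Draw $m$ records with replacement.

**Proposition 1.** *Let $0<\epsilon\le1$.*

*(a) If $\eta>0$, the forest bootstrap is $(\epsilon,0)$-DP and has $m_{\rm eff}\ge2\eta N/9$.*

*(b) If $\epsilon k\ge6K$, the mixed Bayesian bootstrap is $(\epsilon,0)$-DP and has $m_{\rm eff}\ge\epsilon^2kN/(50K)$.*

*(c) If $\epsilon k\ge2\log(1/\delta)\ge2$, Efron's bootstrap is $(\epsilon,\delta)$-DP for all $m\le\epsilon^2kN/(16\log(1/\delta))$.*

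Part (c) is a routine moment calculation. Our main result is that no scheme improves on the best of these three by more than a constant factor.

**Theorem 2.** *Let $0<\epsilon\le1$, $\epsilon k\ge2$ and $0\le\delta\le(\epsilon/2)^4$. For all $n\ge1$ and $K\ge2$,*
$$m^*(\epsilon,\delta)\asymp\frac{\epsilon^2kN}{R},\qquad R=\min\{\epsilon k,\ K,\ \log(1/\delta)\}.$$

The proof compares two bounds on the lower tail of $Y_1$. Privacy and exchangeability force this tail to decay no faster than exponentially, even on the event that $Y_3,\dots,Y_K$ look ordinary. On that event, except with probability $e^{-\Omega(K)}$, the realized weights are concentrated. Nonnegativity then makes the lower tail sub-Gaussian over the relevant range. The two bounds conflict at a deviation of order $R/\epsilon$ unless $kv\gtrsim R/\epsilon^2$. All proofs are in the appendix.

For pure DP we can also treat pseudocounts down to the feasibility threshold.

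**Theorem 3.** *Let $0<\epsilon\le1$ and $k\ge1$. If $\eta<0$, no scheme is $(\epsilon,0)$-DP. Otherwise*
$$m^*(\epsilon,0)\asymp1+\eta N\Big(1+\frac{\epsilon k}K\Big).$$

Efron's bootstrap reaches only order $1+\eta k$. On large domains we identify the constant, for every privacy level.

**Theorem 4.** *Fix any $\epsilon>0$. Let $k\to\infty$ and $k/K\to0$, with $n\ge1$ arbitrary. Then*
$$m^*(\epsilon,0)/N\longrightarrow e^\epsilon-1 .$$

The limit is approached by keeping each record with probability just below $1-e^{-\epsilon}$, and giving a tiny fraction of the kept records a power-law number of copies. Plain subsampling has essentially the same variance but is not purely private for any $\epsilon$, because it can publish $k+1$ copies of a value.

### 5.2. Connection to Noise-Adding Mechanisms

The debiased count $Y_x-k$ is an unbiased estimate of $n_x$, so resampling can be compared directly with adding noise. For this comparison we let the curator choose $k$ as well.

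**Corollary 5.** *Let $0<\epsilon\le1$ and $0\le\delta\le(\epsilon/2)^4$. Over all $k\ge2/\epsilon$ and all $(\epsilon,\delta)$-DP schemes,*
$$\inf\ \max_{D,x}\ \operatorname{Var}(Y_x)\asymp\frac{\min\{1+\epsilon n,\ K,\ \log(1/\delta)\}}{\epsilon^2}.$$

On large datasets and domains, resampling thus matches the variance $\log(1/\delta)/\epsilon^2$ of the Gaussian mechanism and cannot do better. Under pure DP it matches the variance $1/\epsilon^2$ of the Laplace mechanism only when $K$ or $\epsilon n$ is bounded.

### 5.3. Utility for Estimating a Distribution Function

Let the records be i.i.d. from a Lipschitz density on $[0,1]^d$ with distribution function $F$. Divide the cube into $K$ equal cubic bins. Let $\hat F^c$ be the distribution function that spreads the signed mass $(Y_x-k)/n$ uniformly over bin $x$. This is the debiased estimator of Anonymous (n.d.).

**Corollary 6.** *Let $0<\epsilon\le1$ and $\epsilon n\ge1$. The forest bootstrap with $k=\lceil2/\epsilon\rceil$ and $K$ of order $(\epsilon n)^{2d/(d+4)}$ is $(\epsilon,0)$-DP and satisfies*
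$$\mathbb E\|\hat F^c-F\|_\infty=O\big((\epsilon n)^{-\min\{1/2,\ 4/(d+4)\}}\big).$$
*The constant depends only on $d$ and the Lipschitz constant.*

*Table 1. Kolmogorov–Smirnov rates of resampling mechanisms for fixed $\epsilon$.*

| Mechanism | Privacy | Rate |
|---|---|---|
| Smoothed histogram (Wasserman and Zhou, 2010) | pure | $\sqrt{\log n}\;n^{-2/(d+6)}$ |
| Bootstrapping mechanism (Anonymous, n.d.), as stated, $d\ge4$ | approximate | $\sqrt{\log n}\;n^{-4/(d+4)}$ |
| Corollary 6 | pure | $n^{-\min\{1/2,\,4/(d+4)\}}$ |

We restrict the second row to $d\ge4$ because no estimator beats $n^{-1/2}$. For $d\le4$, Corollary 6 attains that minimax rate. For $d>4$ we do not claim optimality among all private mechanisms.

## 6. Conclusion

We determined how much an exchangeable bootstrap can release from additively smoothed data. The obstacle of too many copies belongs to Efron's scheme and disappears under clustering. The obstacle of too few copies affects every scheme, and it eases only when $\epsilon k$ exceeds $K$ or $\log(1/\delta)$. Sharp constants outside the regime of Theorem 4 remain open.

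## References

Anonymous. Delving into bootstrapping for differential privacy. Manuscript submitted to ICML, n.d.

M. Boedihardjo, T. Strohmer, and R. Vershynin. Private sampling: a noiseless approach for generating differentially private synthetic data. *SIAM J. Math. Data Sci.*, 4(3), 2022.

P. C. Consul and S. P. Mittal. Some discrete multinomial probability models with predetermined strategy. *Biometrical Journal*, 19, 1977.

H. Dette and C. Graw. Gaussian differential private bootstrap by subsampling. arXiv:2505.01197, 2025.

D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 13, 1998.

B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, R. Pagh, and A. Velingker. Pure differentially private summation from anonymous messages. arXiv:2002.01919, 2020.

M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

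W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

N. Hoshino. A firm foundation for statistical disclosure control. *Japanese Journal of Statistics and Data Science*, 3, 2020.

J. Hu and N. Hoshino. The quasi-multinomial synthesizer for categorical data. In *Privacy in Statistical Databases*, 2018.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11, 1983.

S. Kwapień and C. Schütt. Some combinatorial and probabilistic inequalities and their application to Banach space theory. *Studia Math.*, 82, 1985.

A. Machanavajjhala, D. Kifer, J. Abowd, J. Gehrke, and L. Vilhuber. Privacy: theory meets practice on the map. In *ICDE*, 2008.

M. C. Menicucci, M. Beraha, S. Favaro, and R. Lazzarini. Bayesian nonparametric privacy-preserving synthetic data generation: I. Discrete data. arXiv:2606.26073, 2026.

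T. Murakami, Y. Sei, and R. Eriguchi. Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy. arXiv:2504.07362, 2025.

J. Præstgaard and J. A. Wellner. Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.*, 21, 1993.

D. B. Rubin. The Bayesian bootstrap. *Ann. Statist.*, 9, 1981.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 58, 1976.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Z. Wang, G. Cheng, and J. Awan. Differentially private bootstrap: new privacy analysis and inference strategies. arXiv:2210.06140, 2022.

L. Wasserman and S. Zhou. A statistical framework for differential privacy. *JASA*, 105, 2010.

D. B. Wilson. Generating random spanning trees more quickly than the cover time. In *STOC*, 1996.

R. Zhou and F. Liu. On inherent privacy of posterior sampling: a unified Rényi-divergence framework. arXiv:2610.19573, 2026.

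## A. Proof of Proposition 1

Throughout the appendix, $\varphi(t)=e^t-1-t$.

**Part (a).** Put $\Theta=\eta N$. By Cayley's forest formula, the rooted forests on $y$ labeled vertices, with weight $a$ per tree, have total weight $Q_y(a)=a(a+y)^{y-1}$. An output sequence that contains each value $x$ exactly $y_x$ times therefore has probability
$$\prod_xQ_{y_x}(\eta c_x)\Big/Q_m(\Theta).$$
For $c\ge k$ and $y\ge1$,
$$\frac{Q_y(\eta(c+1))}{Q_y(\eta c)}=\Big(1+\frac1c\Big)\Big(1+\frac\eta{\eta c+y}\Big)^{y-1}\in[1,e^\epsilon],$$
and the ratio is 1 for $y=0$. Replacing a record raises one count and lowers another. The likelihood ratio is thus a quotient of two numbers in $[1,e^\epsilon]$, which proves privacy.

Conditioning on the forest shows that $1/m_{\rm eff}=\mathbb E\sum_t(|t|/m)^2$, where the sum runs over trees. By symmetry, this is the probability that a uniform vertex $U$ lies in the tree of vertex 1.

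Join all roots to a new vertex 0 and apply the algorithm of Wilson (1996). It generates the forest from successive loop-erased walks, each stopped on reaching the part already built. Here a step goes to 0 with probability $\Theta/(\Theta+m)$ and to each other vertex with probability $1/(\Theta+m)$. The first path, started at vertex 1, has $L$ nonzero vertices, where $\mathbb EL\le(\Theta+m)/\Theta$.

The vertex $U$ joins this tree if it lies on the path, or if its walk reaches one of these $L$ vertices before 0. Hence
$$\frac1{m_{\rm eff}}\le\mathbb E\Big[\frac Lm+\frac L{L+\Theta}\Big]\le\frac{(\Theta+m)^2}{m\Theta^2}.$$
If $\Theta\ge1$, then $1\le m/\Theta\le2$ and the right side is at most $9/(2\Theta)$. If $\Theta<1$, the claim follows from $m_{\rm eff}\ge1$.

**Part (b).** Put $b=50K^2/(\epsilon^2k)$. The Dirichlet variance formula gives
$$v=\mathbb E\frac N{\beta N+1}\le\mathbb E\frac1\beta=\frac bK,$$
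which is the claimed effective size.

Given $\beta$, the vector $h=Y/N$ has the following density on the open simplex:
$$f_\beta(h;c)=\frac{\Gamma(\beta N)}{\prod_x\Gamma(\beta c_x)}\prod_xh_x^{\beta c_x-1}.$$
Let $f(h;c)$ be its average over $\beta$. Fix $h$, and let $c$ range over the real segment joining two adjacent count vectors. On this segment $c_x\ge k$ and $\sum_xc_x=N$. Define
$$\ell_x=\log\frac{Nh_x}{c_x},\qquad J=-\sum_xc_x\ell_x=\sum_xc_x\varphi(\ell_x)\ge0 .$$
The digamma function satisfies $0\le\log u-\psi(u)\le1/u$ for $u>0$. Consequently,
$$\partial_\beta\log f_\beta\le\frac K\beta-J,\qquad\big|(\partial_{c_x}-\partial_{c_y})\log f_\beta\big|\le\beta|\ell_x-\ell_y|+\frac1k.\tag{2}$$
By the first inequality, the posterior density of $\beta$ is $\beta^{2K}e^{-(b+J)\beta}$ times a nonincreasing function. Thus
$$\mathbb E[\beta\mid h]\le\frac{2K+1}{b+J}.$$

For $t\ge0$ we have $\varphi(t)\ge t^2/2$ and $\varphi(-t)\ge t^2/(2+t)$. Since $\varphi(\ell_x)\le J/k$, it follows that
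$$-\sqrt{2J/k}-J/k\le\ell_x\le\sqrt{2J/k}.$$

We may differentiate under the integral. Indeed, uniformly on the segment, $f_\beta$ is bounded for $\beta\le1$ and is at most $f_1\beta^K$ for $\beta\ge1$. Using (2) and $b+J\ge2\sqrt{bJ}$,
$$\big|(\partial_{c_x}-\partial_{c_y})\log f\big|\le(2K+1)\frac{2\sqrt{2J/k}+J/k}{b+J}+\frac1k\le(2K+1)\sqrt{\frac2{kb}}+\frac{2K+2}k .$$
The first term equals $(2K+1)\epsilon/(5K)\le\epsilon/2$. The second is at most $3K/k\le\epsilon/2$. Integrating along the segment proves privacy.

**Part (c).** Put $\lambda=2\log(1/\delta)/\epsilon\in[1,k]$. Suppose the two affected counts are $(a+1,a')$ under one dataset and $(a,a'+1)$ under the other, where $a,a'\ge k$. Under the first dataset, the $\lambda$-th moment of the likelihood ratio of one draw is
$$1+\frac{(a+1)\big[(1+1/a)^\lambda-1\big]+a'\big[(1+1/a')^{-\lambda}-1\big]}N .$$
We have $(1+t)^{\pm\lambda}\le1\pm\lambda t+\lambda^2t^2$ for $0\le t\le1/\lambda$. The two terms of the numerator are therefore at most $\lambda+3\lambda^2/k$ and $-\lambda+\lambda^2/k$. By Markov's inequality, the privacy loss of $m$ draws exceeds $\epsilon$ with probability at most
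$$\exp\Big(\frac{4m\lambda^2}{kN}-\lambda\epsilon\Big)\le e^{-\lambda\epsilon/2}=\delta.\qquad\square$$

## B. Proof of Theorem 2

We use the datasets $D,D'$ and the variables $S,T$ of Section 4.

**Lemma 1.** *Let $X$ and $X'$ be the same nonnegative statistic of an $(\epsilon,\delta)$-DP output on two adjacent datasets. Then*
$$\mathbb EX\le e^\epsilon\,\mathbb EX'+\sqrt{\delta\,\mathbb EX^2}.\tag{3}$$
*Moreover, if $\epsilon\le1$ and $\delta\le(\epsilon/2)^4$, then every $(\epsilon,\delta)$-DP scheme, for any $k\ge1$, satisfies*
$$(k+1)v\ge\frac1{16\epsilon^2}.\tag{4}$$

*Proof.* Let $\mu,\mu'$ be the two output laws. The measure $(\mu-e^\epsilon\mu')_+$ is dominated by $\mu$ and has mass at most $\delta$. Cauchy–Schwarz then gives (3).

Put $\sigma_0^2=(k+1)v$. By (1), this bounds the variances of $S$ and $T$. Write
$$1=\mathbb ET-\mathbb ES=\big[\mathbb E(T-k)_+-\mathbb E(S-k)_+\big]+\big[\mathbb E(k-S)_+-\mathbb E(k-T)_+\big].$$
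Apply (3) to each bracket and use $T\ge S$. This gives
$$1\le(e^\epsilon-1)\,\mathbb E|S-k|+\sqrt\delta\,(1+2\sigma_0)\le\tfrac52\epsilon\sigma_0+\tfrac14,$$
which implies (4). $\square$

Let $w$ be the sorted vector of weights, and put $z_i=w_i-1\ge-1$. Given $w$, the vector $W$ is a uniform permutation of $w$. In particular, $S$ is a sum of $k$ draws without replacement.

Let $H(t)=\min\{t^2,|t|\}$. Define the scale $s(w)$ and the function $A_\theta(w)$ by
$$\frac kN\sum_iH\Big(\frac{z_i}{s(w)}\Big)=1,\qquad A_\theta(w)=\frac kN\sum_i\varphi(-\theta z_i),$$
with $s(w)=0$ if $z=0$.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Since $\sum_iz_i=0$, this gives
$$\mathbb E\big[e^{\theta(k-S)}\mid w\big]\le\big(1+A_\theta(w)/k\big)^k\le e^{A_\theta(w)}.\tag{5}$$
The middle expression is the exact value under sampling with replacement.

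**Lemma 2.** *(a) If $t\ge\max\{1,s(w)\}$ and $\theta>0$, then $A_\theta(w)\le\theta t+e^\theta\theta^2t^2$.*

*(b) If $s(w)\ge1$, then $P[S\le k-s(w)/16\mid w]\ge c_0$, where $c_0=e^{-1-e}/256$.*

*Proof.* (a) For $z>t$ we have $\varphi(-\theta z)\le\theta z=\theta tH(z/t)$. For $-1\le z\le t$ we have $\varphi(-\theta z)\le e^\theta\theta^2z^2=e^\theta\theta^2t^2H(z/t)$. Sum over $i$ and use $\frac kN\sum_iH(z_i/t)\le1$.

(b) Condition on $w$ throughout, and write $s=s(w)$. Let $Z\in\mathbb R^k$ list the sampled entries of $z$. Let $Z'$ list $k$ further entries, which is possible because $N\ge2k$.

Swapping $Z_i$ and $Z_i'$ preserves the joint law, so we may attach independent random signs $\xi_i$ to the differences. Khinchin's inequality $\mathbb E|\sum_i\xi_ia_i|\ge\|a\|_2/\sqrt2$ (Szarek, 1976) gives
$$2\,\mathbb E|S-k|\ge\mathbb E\Big|\sum_i(Z_i-Z_i')\Big|\ge\frac{\mathbb E\|Z-Z'\|_2}{\sqrt2}.$$
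Given $Z$, each $Z_i'$ has mean $-a$, where $a=\sum_iZ_i/(N-k)$. Since $a\sum_iZ_i\ge0$, we have $\|Z+a\mathbf 1\|_2\ge\|Z\|_2$. Jensen's inequality now gives $\mathbb E\|Z-Z'\|_2\ge\mathbb E\|Z\|_2$.

Put $y=Z/s$, and let $u$ be $y$ with its entries clipped to $[-1,1]$. Then $y_iu_i=H(y_i)$ and $u_i^2\le\min\{1,H(y_i)\}$. By Cauchy–Schwarz,
$$\|y\|_2\ge\sum_i\frac{H(y_i)}{\big(1+\sum_{j\ne i}H(y_j)\big)^{1/2}}.$$
Given the $i$-th draw, the inner sum has mean at most $\frac{k-1}{N-1}\cdot\frac Nk\le1$. Also $\sum_i\mathbb EH(y_i)=1$. Jensen's inequality yields $\mathbb E\|y\|_2\ge1/\sqrt2$. Combining these bounds,
$$\mathbb E(k-S)_+=\tfrac12\mathbb E|S-k|\ge s/8 .$$
Next, use $x_+^2\le e^x$, then (5), and then part (a) with $t=s$ and $\theta=1/s$. This gives $\mathbb E(k-S)_+^2\le e^{1+e}s^2$. The Paley–Zygmund inequality completes the proof. $\square$

**Lemma 3.** *Let $g$ be nonincreasing with values in $[0,M]$. Let $\bar g$ be the average of $g(Y_x)$ over $K'$ fixed values $x\ge3$. Given $w$, each of the events $\bar g\ge\mathbb E[g(S)\mid w]+\tau$ and $\bar g\le\mathbb E[g(S)\mid w]-\tau$ has probability at most $\exp(-2K'\tau^2/M^2)$.*

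*Proof.* Given $w$, each $Y_x$ with $x\ge3$ has the law of $S$. A uniformly permuted vector is negatively associated, and so are nonincreasing functions of disjoint sets of its coordinates (Joag-Dev and Proschan, 1983). Hoeffding's inequality holds for negatively associated variables (Dubhashi and Ranjan, 1998). $\square$

*Proof of Theorem 2.* **Achievability.** Since $\epsilon k\ge2$, we have $\eta\ge\epsilon/2$. If $R\ge\epsilon k/6$, apply Proposition 1(a). Otherwise $R=K$ or $R=\log(1/\delta)$, and we apply part (b) or (c) respectively. In the last case the bound on $m$ exceeds 1, so rounding it down loses at most a factor of 2.

**Impossibility.** Let $\kappa>0$ be a small absolute constant, and put $\sigma=\sqrt{\kappa R}/\epsilon$. It suffices to rule out a private scheme with $(k+1)v\le\sigma^2/16$. For such a scheme, (4) gives $\epsilon\sigma\ge1$. Hence
$$\sigma\ge1,\qquad R\ge1/\kappa,\qquad\epsilon\sigma\le\epsilon^2\sigma^2=\kappa R.\tag{6}$$

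*Step 1: testing the scale.* Put $L=\sqrt{128/c_0}$ and $K'=K-2$. For small $\kappa$ we have $K'\ge R/2$. Let $G$ be the event that at most $c_0K'/2$ of the variables $Y_3,\dots,Y_K$ are at most $k-L\sigma/16$.

By Chebyshev's inequality, each variable is that small with probability at most $16/L^2$. Markov's inequality then gives $P[G]\ge3/4$. On the other hand, Lemmas 2(b) and 3 give
$$P[G\mid w]\le e^{-c_0^2R/4}\qquad\text{whenever }s(w)>L\sigma.\tag{7}$$

*Step 2: privacy makes the lower tail heavy.* Define
$$\Phi(u)=\mathbb E[(u-T)_+\mathbf 1_G],\qquad\rho=1+1/k\le e^\epsilon,\qquad u_0=k+1+2\sigma .$$
Chebyshev's inequality gives $\Phi(u_0)\ge\sigma P[T\le k+1+\sigma,\ G]\ge\sigma/2$.

Permuting the $k+1$ weights that make up $T$ changes neither $T$ nor $G$. Hence $\mathbb E[S\mid T,\mathbf 1_G]=T/\rho$. For $u\le u_0$ we also have $\mathbb E(u-S)_+^2\le16\sigma^2$. Apply Jensen's inequality, and then (3) with the statistic $(u-Y_1)_+\mathbf 1_G$:
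$$\frac{\Phi(\rho u)}\rho\le\mathbb E[(u-S)_+\mathbf 1_G]\le e^\epsilon\Phi(u)+4\sigma\sqrt\delta .$$
Put $\gamma=c_0^2/24$, $j=\lceil\gamma R/\epsilon\rceil$ and $u_j=\rho^{-j}u_0$. Note that $j\le R/\epsilon\le k$. Iterating $j$ times gives
$$\frac\sigma2\le e^{2\epsilon j}\big(\Phi(u_j)+4j\sigma\sqrt\delta\big)\le e^{2\gamma R+2}\big(\Phi(u_j)+2\sigma Re^{-R/4}\big).\tag{8}$$
The last step uses both $\delta^{1/4}\le\epsilon/2$ and $\delta^{1/4}\le e^{-R/4}$.

*Step 3: nonnegativity makes the lower tail light.* Take $\kappa\le\gamma/12$. By (6) and $j\le k$,
$$u_j\le\frac k{1+j/k}+3\sigma\le k-\frac j2+3\sigma\le k-\frac{\gamma R}{4\epsilon}.$$
Since $T\ge S$, we have $\Phi(u_j)\le\mathbb E[(u_j-S)_+\mathbf 1_G]$. We split this expectation according to $s(w)$.

If $s(w)\le L\sigma$, apply (5) and Lemma 2(a) with $\theta=12\epsilon$ and $t=L\sigma$. By (6), there is an absolute constant $C$ such that
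$$\mathbb E[(u_j-S)_+\mid w]\le\theta^{-1}e^{\theta(u_j-k)+A_\theta(w)}\le\sigma e^{-3\gamma R+C\kappa R}.$$
The event $s(w)>L\sigma$ contributes at most $\sqrt{\operatorname{Var}S}\;e^{-c_0^2R/8}\le\sigma e^{-3\gamma R}$, by Cauchy–Schwarz and (7).

Now require also $C\kappa\le\gamma/2$. Substituting into (8) gives
$$\tfrac12\le2e^2\big(e^{-\gamma R/2}+Re^{-(1/4-2\gamma)R}\big).$$
The right side tends to zero as $R\to\infty$, and $R\ge1/\kappa$. A small enough $\kappa$ therefore gives a contradiction. $\square$

## C. Proof of Theorem 3

If $\eta<0$, the necessary inequality $\mathbb ET\le e^\epsilon\mathbb ES$ fails. If $\epsilon k\ge2$, then $\epsilon/2\le\eta\le\epsilon$ and $\eta N\ge1$, so the claim is Theorem 2 with $\delta=0$.

It remains to treat $\eta\ge0$ with $\epsilon k<2$. Here $1+\epsilon k/K\le2$, so we must show $m^*\asymp1+\eta N$. A single draw is private and has effective size 1. Together with Proposition 1(a), this gives achievability.

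For impossibility, suppose first that $\eta k>1/4$. Then (4) gives
$$m_{\rm eff}\le32\epsilon^2kN\le128N/k\le512\,\eta N .$$
Suppose instead that $\eta k\le1/4$, and put $a=1-v/N\ge0$. By (1),
$$\mathbb ES^2=k(ka+v),\qquad\mathbb ET^2=(k+1)\big((k+1)a+v\big).$$
The inequality $\mathbb ET^2\le e^\epsilon\mathbb ES^2$ becomes
$$a\le(e^\eta-1)(ka+v)\le a/2+2\eta v .$$
Thus $1-v/N\le4\eta v$, which says that $m_{\rm eff}\le1+4\eta N$. $\square$

## D. Proof of Theorem 4

**Achievability.** Fix $0<p<1-e^{-\epsilon}$. Choose $\gamma>0$ with $p+2\gamma\le1-e^{-\epsilon}$, and let $0<\tau\le\gamma^2/4$. Define a multiplicity $V$ as follows:

- With probability $1-p$, it equals 0.
- With probability $p(1-\tau)$, it equals 1.
- With probability $p\tau$, it is a *heavy draw* from the law $t^{-4}/\zeta(4)$ on $t=1,2,\dots$

Let $V_1,V_2,\dots$ be independent copies of $V$. Put $U_j=V_1+\dots+V_j$ and $q_j(t)=P[U_j=t]$. We claim that, for all large $j$ and all integers $t\ge0$,
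$$e^{-\epsilon}\le P[V_j=0\mid U_j=t]=\frac{(1-p)\,q_{j-1}(t)}{q_j(t)}\le1.\tag{9}$$
Let $B$ count the nonzero terms of $U_j$. By symmetry, $P[V_j\ne0\mid U_j=t]=\mathbb E[B\mid U_j=t]/j$. It therefore suffices to show
$$P[B>(p+\gamma)j\mid U_j=t]\le\gamma.$$
This probability is zero for $t\le(p+\gamma)j$, because $B\le U_j$. So let $t>(p+\gamma)j$.

If $U_j=t$, some term is at least $t/j$. Take a union bound over its index and condition on the other terms. Since $P[V=r]\le r^{-4}$ for $r\ge1$, Hoeffding's inequality gives, for large $j$,
$$P[B>(p+\gamma)j,\ U_j=t]\le j\Big(\frac jt\Big)^4P\big[\mathrm{Bin}(j-1,p)>(p+\gamma)j-1\big]\le j^5t^{-4}e^{-\gamma^2j}.$$
To bound $q_j(t)$ from below, require that $V_j$ be the only heavy draw. The other terms are then Bernoulli with mean at most $p$. For large $j$, their sum is less than $t$ with probability at least $1/2$. The heavy draw then supplies the exact remainder with probability at least $t^{-4}/2$. Hence
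$$q_j(t)\ge\tfrac14p\tau(1-\tau)^jt^{-4}\ge\tfrac14p\tau e^{-\gamma^2j/2}t^{-4}.$$
The quotient of the two bounds tends to zero uniformly in $t$, which proves (9).

Now condition $(V_1,\dots,V_N)$ on being nonzero, and set $W_i=NV_i/U_N$. On nonzero vectors $y$, the unnormalized counts have probability $\prod_xq_{c_x}(y_x)/(1-(1-p)^N)$. The likelihood ratio for adjacent datasets is a quotient of two quantities of the form (9). The scheme is therefore $(\epsilon,0)$-DP for all large $k$.

For the variance, exchangeability gives $\mathbb EW_1^2=\mathbb E[N\sum_iV_i^2/U_N^2\mid U_N>0]$, and the ratio inside is at most $N$. Because $V\ge0$, the event $U_N<aN\,\mathbb EV$ has exponentially small probability for each fixed $a<1$. It follows that
$$\limsup v\le\frac{\mathbb EV^2}{(\mathbb EV)^2}-1 .$$
The right side tends to $1/p-1$ as $\tau\to0$. Letting $p\uparrow1-e^{-\epsilon}$ gives $\liminf m^*/N\ge e^\epsilon-1$.

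**Impossibility.** Suppose that along a subsequence there are private schemes with $v\le v_0<1/(e^\epsilon-1)$. Fix $v_0<v_1<v_2<1/(e^\epsilon-1)$, and write $A(w)=A_{1/\sqrt k}(w)$.

Call $w$ *quiet* if $\frac1N\sum_iz_i^2\le v_1$, and *noisy* if $A(w)>v_2/2$. By Markov's inequality, $w$ is quiet with probability at least $\pi_0=1-v_0/v_1>0$. All $o(1)$ terms below are uniform in $w$.

*Step 1: a test separates quiet from noisy.* Put $\Delta=e^{v_2/2}-e^{v_1/2}$ and $g(y)=\min\{e^{(k-y)/\sqrt k},M\}$, with $M$ to be chosen.

For quiet $w$, the bound $z_i\ge-1$ gives $A(w)\le e^{1/\sqrt k}v_1/2$. By (5), $\mathbb E[g(S)\mid w]\le e^{v_1/2}+\Delta/4$ for large $k$.

For noisy $w$, we claim that $\mathbb E[g(S)\mid w]\ge e^{v_2/2}-\Delta/4$ for large $k$. Choose $L\ge1$ with $c_0e^{L/16}\ge e^{v_2/2}$, and require $M\ge e^{L/16}$. If $s(w)>L\sqrt k$, the claim follows from Lemma 2(b).

Otherwise let $\bar S$ be the sum of $k$ draws from $w$ with replacement, and put $X=e^{(k-\bar S)/\sqrt k}$. Then
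$$\mathbb EX=(1+A(w)/k)^k\ge e^{v_2/2}-o(1).$$
Lemma 2(a), with $\theta=2/\sqrt k$ and $t=L\sqrt k$, bounds $\mathbb EX^2$ by a constant $C_L$. Requiring $M\ge8C_L/\Delta$ gives
$$\mathbb Eg(\bar S)\ge\mathbb EX-\mathbb EX^2/M\ge\mathbb EX-\Delta/8.$$
The total variation distance between $S$ and $\bar S$ is at most $k^2/N\le k/K=o(1)$. This proves the claim.

*Step 2: weights that are not noisy have few small entries.* Fix $q$ with $v_2/(1+v_2)<q<e^{-\epsilon}$. Then fix $\theta>1/q$ so large that
$$\Big(1-\frac1{\theta q}\Big)^2\frac q{1-q}>v_2 .$$
We claim that, for large $k$, every $w$ that is not noisy satisfies
$$\frac1N\sum_ie^{-\theta w_i}\le q.\tag{10}$$
Suppose (10) fails. Scale the numbers $e^{-\theta w_i}$ down to numbers $a_i\in[0,1]$ with average $q$. Since $w_ie^{-\theta w_i}\le1/\theta$, the $a$-weighted mean of $z$ is $-r$ for some $r\in[1-1/(\theta q),1]$. The $(1-a)$-weighted mean of $z$ is then $qr/(1-q)$. By convexity of $\varphi$,
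$$A(w)\ge k\Big[q\,\varphi\Big(\frac r{\sqrt k}\Big)+(1-q)\,\varphi\Big(\frac{-qr}{(1-q)\sqrt k}\Big)\Big]=\frac{r^2q}{2(1-q)}+o(1)>\frac{v_2}2 .$$
So $w$ is noisy, which proves the claim.

*Step 3: the attack.* Fix $\gamma\in(0,1/2)$ with $q'=q/(1-2\gamma)<e^{-\epsilon}$, and let $K'=\lfloor\gamma K\rfloor$. Let $G$ be the event that the average of $g(Y_3),\dots,g(Y_{K'+2})$ is at most $e^{v_1/2}+\Delta/2$. By Step 1 and Lemma 3, $P[G]\ge\pi_0-o(1)$. For the same reason, there is a constant $c>0$ with $P[G\mid w]\le e^{-cK}$ for every noisy $w$.

The variable $S$ and the event $G$ involve $(K'+1)k\le2\gamma N$ records. Condition on $w$ and on the entries assigned to these records. Then $W_1$ is uniform among at least $(1-2\gamma)N$ remaining entries. If $w$ is not noisy, (10) shows that the conditional mean of $e^{-\theta W_1}$ is at most $q'$.

Put $I=\mathbb E[e^{-\theta S}\mathbf 1_G]$. Privacy now gives
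$$e^{-\epsilon}I\le\mathbb E[e^{-\theta T}\mathbf 1_G]\le q'I+e^{-cK},$$
so $I=O(e^{-cK})$. But $P[S>2k]\le v_0/k$ by Chebyshev's inequality, so $I\ge e^{-2\theta k}(\pi_0-o(1))$. This contradicts $k=o(K)$. $\square$

## E. Proof of Corollary 5

By (1), $\operatorname{Var}Y_x=vc_x(1-c_x/N)\le v(k+n)$. Taking $n_x=\lfloor n/2\rfloor$ gives a variance of at least $v(k+n)/4$. By Theorem 2, the optimum for a given $k$ therefore has order
$$\frac{(k+n)R}{\epsilon^2k}=\frac1{\epsilon^2}\min\Big\{\epsilon(k+n),\ \Big(1+\frac nk\Big)K,\ \Big(1+\frac nk\Big)\log\frac1\delta\Big\}.$$
This is at least the claimed quantity for every $k\ge2/\epsilon$. One of the choices $k=\lceil2/\epsilon\rceil$ and $k=n+\lceil2/\epsilon\rceil$ attains it up to a constant. $\square$

## F. Proof of Corollary 6

We use a standard fact. Let $X_t$ be i.i.d. in $\mathbb R^d$, and let $a_t$ be fixed weights. Then
$$\mathbb E\sup_O\Big|\sum_ta_t\big(\mathbf 1[X_t\in O]-P[X_t\in O]\big)\Big|\le C_d\|a\|_2,\tag{11}$$
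where $O$ ranges over lower orthants. This follows from symmetrization, Dudley's entropy bound, and the uniform covering bound for VC classes (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6).

Let $\hat F$ be the distribution function of the nonprivate histogram. Both $\hat F$ and $\hat F^c$ are multilinear on each bin, so their largest difference occurs at a grid point.

Condition on the data and the forest, and apply (11) with $a_t=|t|/m$. Appendix A gives $\mathbb E\|a\|_2^2=1/m_{\rm eff}\le9/(\epsilon N)$. Since $N\le n+3K/\epsilon$,
$$\mathbb E\|\hat F^c-\hat F\|_\infty\le\frac Nn\cdot\frac{3C_d}{\sqrt{\epsilon N}}=O\Big(\frac1{\sqrt{\epsilon n}}+\frac{\sqrt K}{\epsilon n}\Big).$$
Applying (11) with equal weights gives $\mathbb E\|\hat F-\mathbb E\hat F\|_\infty=O(n^{-1/2})$.

Finally, $\mathbb E\hat F$ is the multilinear interpolant of $F$ on a grid of width $K^{-1/d}$. The density is Lipschitz, so each $\partial_iF$ is Lipschitz in its $i$-th argument. Interpolating one coordinate at a time gives $\|\mathbb E\hat F-F\|_\infty=O(K^{-2/d})$.

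The stated choice of $K$ makes both $\sqrt K/(\epsilon n)$ and $K^{-2/d}$ of order $(\epsilon n)^{-4/(d+4)}$. Privacy follows from Proposition 1(a). $\square$
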